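\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}_n}
\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfy}{\boldsymbol{y}}
\newcommand{\bfv}{\boldsymbol{v}}
\newcommand{\bfw}{\boldsymbol{w}}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{assume}{Assumption}
\newtheorem{problem}{Problem}

\begin{document}

\title{On a Proof by Reflection of the Stealth Attack Theorem for Artificial Intelligence Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tyukin, Higham and Gorban showed that one added neuron can change the response of an Artificial Intelligence (AI) system to a random trigger in the unit $n$-ball while escaping detection on $M$ unknown validation points. The probability of success is at least $1-M(2\gamma)^{-n}$, where $\gamma\in(0,1)$ is a design parameter. We prove this theorem in one paragraph, for all admissible parameters and with no stochastic separation result. We reflect the origin in a level hyperplane of the neuron. The image is uniform in a ball of radius $2\gamma$, and only a validation point within unit distance of it can expose the attack.

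The argument is a close relative of the known excluded-ball proof, but it omits that proof's central step of determining the set of bad triggers. For completeness we also prove the same authors' theorem on adversarial examples.
\end{abstract}

\section*{Notation}

\begin{itemize}
\item $(\bfx,\bfy)$ and $\|\bfx\|$ are the Euclidean inner product and norm on $\Real^n$, and $V_n$ is Lebesgue measure;
\item $\Ball(r,\bfy)$ is the closed ball with radius $r$ and center $\bfy$, its boundary is $\mathbb{S}_{n-1}(r,\bfy)$, and $\Ball=\Ball(1,0)$;
\item a property holds ``with probability at least $q$'' if it holds throughout an event of probability at least $q$.
\end{itemize}

\section{Background and Motivation}

As learned classifiers take on more decisions, it matters how easily those decisions can be manipulated. Small changes to an input can alter its predicted class \cite{szegedy}, and isoperimetric inequalities show that in high dimension such \emph{adversarial examples} are often unavoidable \cite{shafahi}.

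Tyukin, Higham and Gorban \cite{THG} gave a local condition for adversarial examples to occur. They also introduced \emph{stealth attacks}, in which an insider edits the system so that it misbehaves on a secret trigger but passes the owner's tests. Their central result \cite[Theorem 2]{THG} is that one neuron suffices. Later papers treat triggers drawn from spheres \cite{feasibility} and language models \cite{edits}, working with spherical caps.

The proof in \cite{THG} takes its probability estimate from a stochastic separation result \cite[Proposition 1]{correction}. Together they form the simplest complete proof that we know of. It has three stages:
\begin{enumerate}
\item[i)] reduce success of the attack to Fisher separability of the trigger from the validation set;
\item[ii)] for each validation point, solve a quadratic inequality to show that the inseparable triggers form a ball, and bound its radius;
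\item[iii)] add up the volumes of these \emph{excluded balls}.
\end{enumerate}
Stage ii) is Thales' theorem in $\Real^n$. Its use for volume estimates goes back to Elekes \cite{elekes}, and it also underlies \cite[Theorem 1]{optimal}. Sharper and more general separation results, obtained with heavier tools, can be found in \cite{optimal,oneshot}.

Here we replace stages i) and ii) by one observation: the neuron responds appreciably only at points that are nearer to a certain multiple of the trigger than to the origin. Describing a half-space through the mirror image of the origin is a familiar device in the theory of Voronoi cells and Voronoi flowers; see, for example, \cite{calka,contours}. The final volume count is that of \cite{elekes,correction}. Our contribution is the shorter route from the neuron to that count.

\section{General Framework}

As in \cite{THG}, the AI system is an arbitrary map
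\[
\mathcal{F}:\Ball\rightarrow\Real .
\]
Apart from the triangle inequality, we need two geometric facts.
\begin{itemize}
\item The volume of a ball of radius $r$ is $r^nV_n(\Ball)$.
\item For $\bfy\neq0$, a point $\bfv$ lying strictly on the same side as $\bfy$ of the perpendicular bisector of $[0,\bfy]$ is nearer to $\bfy$ than to $0$. Indeed, $\|\bfv\|^2-\|\bfv-\bfy\|^2=2(\bfv-\bfy/2,\bfy)$.
\end{itemize}

Our theorems are numbered as in \cite{THG} and are independent of each other. Section \ref{sec:examples} deals briefly with adversarial examples, Section \ref{sec:stealth} contains the proof by reflection, and Section \ref{sec:conclusion} sums up.

\section{Adversarial Examples}\label{sec:examples}

Let $(\bfx,l)$ be a random pair, with $\bfx\in\Ball$ and $l$ in a finite set of labels. Write $P(A)$ for the probability that $l=A$. Write $p_A$ for the conditional density of $\bfx$ given $l=A$, extended by zero outside $\Ball$.

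\begin{defn}
A point $\bfx\in\Ball$ admits a $\delta$-adversarial example if $\mathcal{F}(\bfy)\neq\mathcal{F}(\bfx)$ for some $\bfy\in\Ball$ with $\|\bfx-\bfy\|\leq\delta$.
\end{defn}

\begin{assume}\label{assume:data}
For some label $A$, measurable set $\mathcal{C}_A\subset\Ball$, point $\bfx_A\in\Ball$, and numbers $r_A\in(0,1)$, $\nu\in(0,1]$ and $C,\Delta>0$, the following hold:
\begin{itemize}
\item[A1)] $\mathcal{C}_A\subset\Ball(r_A,\bfx_A)$;
\item[A2)] $\mathcal{F}=A$ on $\mathcal{C}_A$, and every point of $\mathbb{S}_{n-1}(r_A,\bfx_A)$ is within distance $\Delta$ of a point of $\Ball$ where $\mathcal{F}\neq A$;
\item[A3)] $p_A\leq C/(r_A^nV_n(\Ball))$ on $\Ball(r_A,\bfx_A)$, and $\int_{\mathcal{C}_A}p_A\geq\nu$.
\end{itemize}
\end{assume}

\begin{thm}\label{thm:examples}
Under Assumption \ref{assume:data}, for every $\varepsilon\in(0,r_A)$ the random point $\bfx$ admits an $(\varepsilon+\Delta)$-adversarial example with probability at least
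\[
P(A)\max\left\{\nu-C\left(1-\frac{\varepsilon}{r_A}\right)^n,0\right\}.
\]
\end{thm}

{\it Proof of Theorem \ref{thm:examples}.} Let $K=\Ball(r_A-\varepsilon,\bfx_A)$. By A1, each point of $\mathcal{C}_A\setminus K$ is within $\varepsilon$ of $\mathbb{S}_{n-1}(r_A,\bfx_A)$, so by A2 it admits an $(\varepsilon+\Delta)$-adversarial example. By A3, given $l=A$, the set $\mathcal{C}_A$ has probability at least $\nu$, and $K$ has probability at most $C(1-\varepsilon/r_A)^n$. Subtract and multiply by $P(A)$. $\square$

\begin{rem}\normalfont
This is the argument of \cite{THG}, condensed and with one correction. We use $\mathcal{C}_A\setminus K$ in place of the whole spherical shell, because A2 guarantees $\mathcal{F}=A$ only on $\mathcal{C}_A$.
\end{rem}

\section{Stealth Attacks by a Single Neuron}\label{sec:stealth}

The attacker replaces $\mathcal{F}$ by $\mathcal{F}+\mathfrak{A}$, where
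\[
\mathfrak{A}(\bfx)=D\,g\big((\bfx,\bfw)-b\big),\qquad D>0,
\]
and $g$ is either the ReLU $\max\{s,0\}$ or the sigmoid $1/(1+e^{-s})$.

\begin{problem}[Stealth attack]\label{problem:stealth}\normalfont
The owner fixes a secret set $\mathcal{V}\subset\Ball$ of at most $M$ points. Given $\varepsilon,\Delta>0$ and a trigger $\bfx'\in\Ball$, the attacker must choose $\mathfrak{A}$, without seeing $\mathcal{V}$, so that
\[
|\mathfrak{A}(\bfv)|\leq\varepsilon\ \mbox{ for all }\bfv\in\mathcal{V},
\qquad \mathfrak{A}(\bfx')\geq\Delta .
\]
A solution is \emph{exact} if $\mathfrak{A}(\bfx')=\Delta$.
\end{problem}

In \cite{THG} the problem is written with $=\Delta$, whereas the hypothesis of the theorem ensures only $\geq\Delta$. The later formulation in \cite{feasibility} uses the inequality. We cover both versions.

For $\gamma\in(0,1)$, the neuron proposed in \cite{THG} is
\begin{equation}\label{eq:neuron}
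\mathfrak{A}(\bfx)=D\,g\left(\kappa(\bfx,\bfx')-\kappa\frac{1+\gamma}{2}\|\bfx'\|^2\right).
\end{equation}
Here $\kappa,D>0$ may depend on $\bfx'$. They are required to satisfy $Dg(-s)\leq\varepsilon$ and $Dg(s)\geq\Delta$, where $s=\kappa(1-\gamma)\|\bfx'\|^2/2$. These two requirements say precisely that
\begin{equation}\label{eq:values}
\mathfrak{A}(\gamma\bfx')\leq\varepsilon,\qquad \mathfrak{A}(\bfx')\geq\Delta .
\end{equation}
For $\bfx'\neq0$ they can always be met, with equality in the second. Take $D=\Delta/g(s)$ and $\kappa$ large, noting that $g(-s)/g(s)$ is $0$ for the ReLU and $e^{-s}$ for the sigmoid.

\begin{thm}\label{thm:stealth}
Let $\gamma\in(0,1)$ and let $\bfx'$ be uniformly distributed in $\Ball$. For any choice of $\kappa,D>0$ satisfying (\ref{eq:values}), the neuron (\ref{eq:neuron}) solves Problem \ref{problem:stealth} with probability at least
\[
1-M\left(\frac{1}{2\gamma}\right)^n .
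\]
In particular, if $Dg(s)=\Delta$, it is an exact solution with at least this probability.
\end{thm}

{\it Proof of Theorem \ref{thm:stealth}.} Almost surely $\bfx'\neq0$. Put $\bfy=2\gamma\bfx'$. The function $\mathfrak{A}$ is non-negative, constant on hyperplanes orthogonal to $\bfx'$, and non-decreasing in the direction of $\bfx'$. The hyperplane of this family through $\gamma\bfx'$ bisects $[0,\bfy]$, and $\mathfrak{A}\leq\varepsilon$ on it by (\ref{eq:values}). Hence, for $\bfv\in\mathcal{V}$,
\begin{equation}\label{eq:mirror}
|\mathfrak{A}(\bfv)|>\varepsilon\quad\Longrightarrow\quad\|\bfv-\bfy\|<\|\bfv\|\leq1 .
\end{equation}
So the attack can fail only if $\bfy$ falls in one of the at most $M$ unit balls centered at the points of $\mathcal{V}$. Since $\bfy$ is uniform in a ball of radius $2\gamma$, this has probability at most $M(2\gamma)^{-n}$. $\square$

\medskip
The proof does not depend on the remarks that follow.

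\begin{rem}\normalfont
The argument applies to any hyperplane through a fixed positive multiple of $\bfx'$, orthogonal to $\bfx'$, provided that $|\mathfrak{A}|\leq\varepsilon$ on the side containing the origin. A ReLU neuron (\ref{eq:neuron}) vanishes at $\frac{1+\gamma}{2}\bfx'$, so we may take $\bfy=(1+\gamma)\bfx'$. It is therefore zero on all of $\mathcal{V}$ with probability at least
\[
1-M(1+\gamma)^{-n}.
\]
This improves on the bound stated in \cite{THG}, which is vacuous for $\gamma\leq1/2$.

Bell-shaped activations, also considered in \cite{THG}, are covered in the same way. Suppose that $g(0)=1$ and $g(t)\to0$ as $t\to-\infty$. Take $\bfw=\kappa\bfx'$, $b=\kappa\|\bfx'\|^2$ and $D=\Delta$. Then $\mathfrak{A}(\bfx')=\Delta$, and for large $\kappa$ we have $|\mathfrak{A}|\leq\varepsilon$ on the origin's side of the hyperplane through $\gamma\bfx'$. The bound of Theorem \ref{thm:stealth} follows.
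\end{rem}

\begin{rem}\label{rem:compare}\normalfont
In $\Real^n$ the old and new proofs are closely linked. Dividing $\|\bfv-\bfy\|<\|\bfv\|$ by $2\gamma$ recovers the excluded ball of \cite{correction}. Our proof, however, makes no use of the shape of the set of bad triggers. One way to see this is that it still works in hyperbolic space, where Thales' theorem is false.

Let $\mathcal{V}$ lie in the unit ball about a point $0$ of hyperbolic $n$-space, and let $\bfx'$ be uniform in that ball. Write $\lambda\bfx$ for the point on the ray from $0$ through $\bfx$ at $\lambda$ times the distance of $\bfx$. Let $\mathfrak{A}$ satisfy (\ref{eq:values}) and have the three properties listed in the proof, relative to the line through $0$ and $\bfx'$. Bisectors are still hyperplanes, so (\ref{eq:mirror}) holds for hyperbolic distance. We may assume $\lambda=2\gamma\geq1$. The bijection $\bfx\mapsto\lambda\bfx$ multiplies the volume element at distance $r$ from $0$ by
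\[
\lambda\left(\frac{\sinh\lambda r}{\sinh r}\right)^{n-1}\geq\lambda^n .
\]
Thus $\bfy$ falls in a given unit ball with probability at most $\lambda^{-n}$, and the same bound results.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

The stealth attack theorem follows, with its original constants, from the defining property of a perpendicular bisector and a comparison of volumes. Each validation point guards one unit ball, while the mirror image of the origin ranges over a ball whose volume is $(2\gamma)^n$ times as large.

The earlier proof was already short, so the saving is modest, and we claim no new volume inequality. The simplification is that the reduction to Fisher separability and the determination of the excluded region give way to the single implication (\ref{eq:mirror}).

\end{document}
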